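# Testing Stochastic Transitivity from Sparse Pairwise Comparisons: Rates, Thresholds and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for pairwise comparisons either assume stochastic transitivity or, more recently, replace it by a low-rank condition. Choosing between them calls for a test. We determine how many comparisons such a test needs when $n$ players meet at random, the ranking is unknown, and the alternative is restricted only by its distance $\varepsilon$ from the null. If every match has two legs, strong stochastic transitivity (SST) can be tested in polynomial time from $n^{1-\Theta(\varepsilon)}$ games, and not from fewer. There are then fewer games than players, and the comparison graph contains no cycle. We obtain the minimax separation rate on both sides of the connectivity threshold, and the exact limiting risk when rematches occur only by chance. In the latter design, weak stochastic transitivity needs $\Theta(n^{2-2/k})$ games, where the integer $k$ jumps at explicit values of $\varepsilon$ given by Chebyshev polynomials. More generally, with boundedly many games per pair, a symmetric monotone transitivity axiom is testable at every distance if and only if it is at least as strong as SST. A nuclear norm constraint makes weak transitivity testable, but only at the estimation rate, up to logarithms.

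## 1 Introduction

Pairwise comparisons arise in sports, in studies of choice and in the evaluation of language models. Their analysis usually starts from a ranking. The Thurstone (1927) and Bradley–Terry (BT; 1952) models derive one from latent strengths. The nonparametric SST model only asks that a better player do better against every opponent (Shah et al., 2017). Weak stochastic transitivity (WST) asks even less, namely that the better player be the favourite.

These assumptions have been questioned since Tversky (1969). Chen and Joachims (2016) proposed intransitive low-rank models. Lee and Chen (2026) gave a minimax optimal estimator under a nuclear norm constraint, and found that it improves on BT for an e-sport but not for tennis. A fitted matrix does not, however, say whether transitivity fails. Their e-sport fit violates SST on 70% of the triples, while independent, symmetric and continuous perturbations of fair coins violate it on 75%, however small they are. To our knowledge, the number of random comparisons needed to test SST or WST has not been determined.

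We determine this number and find that the two axioms lie at opposite extremes. The table shows the number of games needed to detect a fixed departure $\varepsilon$. In the $T$-leg design, a pair that meets plays $T\ge2$ games. In the binomial design of Lee and Chen, each of $T$ possible games takes place independently. The thresholds $\rho_1=1/2$, $\rho_2=1/8,\dots$ are defined in (2).

| Null hypothesis | $T$-leg design | Binomial design |
|---|---|---|
| SST, small $\varepsilon$ | $n^{1-\Theta(\varepsilon)}$ | $\Theta(n/\varepsilon^2)$ |
| WST, $\rho_k<\varepsilon<\rho_{k-1}$, $2\le k\le T$ | $O(n)$ | $\Theta(n^{2-2/k})$ |
| WST, $\varepsilon<\rho_T$ | impossible | impossible |

The first entry may look paradoxical. With $o(n)$ games the comparison graph is a forest, and any winning probabilities in $(0,1)$ on a forest fit a BT model exactly. The information comes from the randomness of the schedule. In rock–paper–scissors, for example, all players have the same average score, so SST would force every game to be a fair coin. Yet second legs repeat first legs. We turn this observation into a test with power against every alternative. The test never ranks the players.

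Several of our tools have precedents. Tian et al. (2017) and Vinayak et al. (2019) showed that a population of binomial parameters can be learned more accurately than its members, at rates resembling (1). Tree counts were used for network models by Bickel et al. (2011) and Abbe et al. (2023). Scores control the rows of an SST matrix, as in Chatterjee and Mukherjee (2019), and repeated entries were used in matrix completion by Carpentier et al. (2018). Our lower bounds use moment matching, as in Juditsky and Nemirovski (2002), Wu and Yang (2019) and, for repeated comparisons, Aiyer and Shao (2026).

Section 2 sets up the problem and reviews existing tests. Section 3 states the results, Section 4 constructs the tests, and Section 5 concludes. Appendix A treats denser designs, and Appendix B contains the proofs.

## 2 Testing Transitivity Axioms from Pairwise Comparisons

### 2.1 Setting and Testing Problem

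Let $\pi_{ij}$ be the probability that $i$ beats $j$, and let $A_{ij}=2\pi_{ij}-1$ be the margin. The matrix $A$ belongs to the set $\mathcal A$ of skew-symmetric $n\times n$ matrices with entries in $[-1,1]$. Write $\langle A,B\rangle=n^{-2}\sum_{i,j}A_{ij}B_{ij}$, $|A|_2^2=\langle A,A\rangle$ and $|A|_1=n^{-2}\sum_{i,j}|A_{ij}|$.

Let $F:[0,1]^2\to[0,1]$ be symmetric and nondecreasing, with $F(0,0)=0$. The class $\mathcal P_F$ consists of the matrices for which some ranking $\succ$ satisfies
$$A_{ij}\ge0\quad(i\succ j),\qquad A_{ik}\ge F(A_{ij},A_{jk})\quad(i\succ j\succ k).$$
The choices $F=0$, $\min$ and $\max$ give WST, moderate stochastic transitivity (MST) and SST. Under SST, $i\succ j$ implies $A_{ik}\ge A_{jk}$ for every $k$.

Put $\Delta(A,\mathcal P)=\inf_{S\in\mathcal P}|A-S|_1$. We identify a ranking with the matrix $\sigma\in\mathcal A$ having $\sigma_{ij}=1$ for $i\succ j$. With $x_\pm=\max(\pm x,0)$,
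$$\Delta(A,\mathrm{WST})=\min_\sigma n^{-2}\sum_{i,j}(\sigma_{ij}A_{ij})_-.$$
This is the prediction accuracy lost by insisting on a ranking. The minimax risk and the critical radius are
$$R_n(\mathcal P,\varepsilon)=\inf_\psi\Big\{\sup_{A\in\mathcal P}E_A\psi+\sup_{\Delta(A,\mathcal P)\ge\varepsilon}E_A(1-\psi)\Big\},\qquad \varepsilon_n(\mathcal P)=\inf\{\varepsilon:R_n(\mathcal P,\varepsilon)\le\tfrac12\},$$
where $\psi$ ranges over all tests and an empty supremum is zero.

### 2.2 Comparison with Related Work

Kendall and Babington Smith (1940) counted circular triads in a complete tournament; Chatterjee and Bhattacharya (2026) study this count for inhomogeneous tournaments. Likelihood ratio tests concerning WST let the number of games per pair diverge (Iverson and Falmagne, 1985; Toyoda, 2026). Haddenhorst et al. (2021) choose the pairs sequentially.

The closest minimax results are those of Makur and Singh (2025a,b) for the BT and generalized Thurstone models. For BT on a complete graph with $T$ games per pair, they obtain the radius $(nT)^{-1/2}$. Their nulls are parametric, their graphs are connected, and distance is measured on the observed pairs. The lack-of-fit statistics of Singh and Davidov (2026) concern a linear null and vanish on trees. Our nulls are nonparametric, our graphs may be forests, and distance is measured on all pairs.

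Rastogi et al. (2022) study two-sample testing and note the need for two games per pair. Shah et al. (2017) show that MST and WST matrices cannot be estimated consistently from one game per pair. This does not decide testability, since WST turns out to be testable above a positive radius.

## 3 Theoretical Results

**Assumption 1.** The numbers of games $n_{ij}$, $i<j$, are i.i.d. on $\{0,\dots,T\}$, with $T$ fixed. Their law is known and may depend on $n$, but not on $A$. Given this schedule, the games are independent.

Write $p_k=P(n_{ij}\ge k)$, $m_k=\binom n2p_k$ and $d=np_1>0$, and let $N$ be the expected number of games. Thus $d$ is essentially the mean number of opponents, and $m_k$ is the mean number of pairs that play at least $k$ times. The *$T$-leg design* has $n_{ij}\in\{0,T\}$, as in Negahban et al. (2017). The *binomial design* has $n_{ij}\sim\mathrm{Binomial}(T,p)$. Limits are taken as $n\to\infty$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $T$.

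Define
$$\gamma_n=\begin{cases}\min\left\{1,\dfrac{\log(2+d^{-1}\log n)}{\log n}\right\},&d\le\log n,\\[2mm](d\log n)^{-1/2},&d>\log n.\end{cases}\tag{1}$$

**Theorem 2.**

(a) There is $\kappa_1>0$ such that $R_n(\mathrm{SST},\kappa_1\gamma_n)\to1$ in every design.

(b) Consider the $T$-leg design with $T\ge2$ and $d\le n^{1/10}$. For each $\delta>0$ there are $\kappa_2$ and a polynomial-time test of SST whose risk at $\varepsilon=\kappa_2\gamma_n$ is at most $\delta$ for large $n$. Hence $\varepsilon_n(\mathrm{SST})\asymp\gamma_n$.

If $d=n^{-\gamma}$ with $0<\gamma<1$, then $N\asymp n^{1-\gamma}$ and $\gamma_n\to\gamma$. This gives the sample size $n^{1-\Theta(\varepsilon)}$.

In the binomial design only about $d^2$ pairs meet twice. These rematches become the bottleneck, and the risk can be computed exactly.

**Theorem 3.** Consider the binomial design with $T\ge2$.

(a) If $1\le d\le\log n$, then $\varepsilon_n(\mathrm{SST})\asymp d^{-1/2}$.

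(b) If $d\to\infty$, $d=o(\log n)$ and $\varepsilon^2(N/n)\sqrt{1-1/T}\to\tau\in(0,\infty)$, then
$$R_n(\mathrm{SST},\varepsilon)\to2\Phi(-\tau/2),$$
where $\Phi$ is the standard normal distribution function.

Both upper bounds are attained in polynomial time.

The proof gives the same limit for the simple null $A=0$. Not knowing the ranking or the SST matrix therefore costs nothing, even in the constant.

We turn to WST. Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$, and put
$$Q_k(x)=\frac{1+\mathcal T_k(1-2x)}2,\qquad\rho_k=\max_{0\le t\le1}\frac t{Q_k(-t)}=\max_{0\le\sinh u\le1}\frac{\sinh^2u}{\cosh^2(ku)}.\tag{2}$$
Then $\rho_1=1/2$, $\rho_2=1/8$, $\rho_3=(2\sqrt3-3)/9$, and $k^2\rho_k\to\max_v(v/\cosh v)^2\approx0.439$.

**Theorem 4.** Fix $1\le k\le T$ and $\varepsilon>0$. The following hold in every design.

(a) If $\varepsilon<\rho_k$, then $R_n(\mathrm{WST},\varepsilon)\ge1-m_{k+1}-o(1)$.

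(b) If $\varepsilon>\rho_k$ and $\delta>0$, there is $\kappa_3=\kappa_3(k,\varepsilon,\delta)$ such that a polynomial-time test has risk at most $\delta$ whenever $\min(d,m_k)\ge\kappa_3$ and $n$ is large.

In the binomial design, $m_k\asymp n^2p^k$ and $N\asymp n^2p$. So for $\rho_k<\varepsilon<\rho_{k-1}$ and $2\le k\le T$, the sample size is $\Theta(n^{2-2/k})$, with constants depending on $\varepsilon$. For small $\varepsilon$ the exponent is about $2-3\sqrt\varepsilon$. In a complete $T$-fold round robin, $\varepsilon_n(\mathrm{WST})\to\rho_T$. A double round robin thus cannot reliably detect a 12-point loss of accuracy, however many players take part.

The next theorem classifies all the axioms $\mathcal P_F$.

**Theorem 5.**

(a) Let $\mathcal P\subseteq\mathrm{SST}$ be nonempty and invariant under relabelling of the players. Examples are BT, Thurstone, and $\mathcal P_F$ with $F\ge\max$. If $m_2\to\infty$ and $N\ge n^{1-o(1)}$, then $R_n(\mathcal P,\varepsilon)\to0$ for every fixed $\varepsilon>0$. For $\mathcal P=\mathrm{SST}$, both conditions are necessary.

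(b) If $F\ge\max$ fails, there is $\varepsilon=\varepsilon(F,T)>0$ such that $R_n(\mathcal P_F,\varepsilon)\to1$ in every design.

Finally, consider the model of Lee and Chen (2026),
$$\mathcal K=\{A:A_{ij}=\tanh(M_{ij}/2),\ M=-M^\top,\ \|M\|_*\le C_nn\}.$$
Let $\varepsilon_n^{\mathcal K}$ be the critical radius when both suprema in $R_n$ are restricted to $\mathcal K$.

**Theorem 6.** Consider the binomial design with $T\ge2$, $C_n\ge1$ and $d\ge C_n^2\log n$. For $\mathcal P\in\{\mathrm{WST},\mathrm{MST}\}$,
$$\frac{(C_n^2/d)^{1/4}}{(\log n)^{7/4}}\lesssim\varepsilon_n^{\mathcal K}(\mathcal P)\lesssim(C_n^2/d)^{1/4},\qquad\text{whereas}\qquad\frac1{\sqrt d}\lesssim\varepsilon_n^{\mathcal K}(\mathrm{SST})\lesssim\sqrt{\frac{\log n}d}.$$

Here $(C_n^2/d)^{1/4}$ is the rate for estimating $A$ in $|\cdot|_2$. Up to logarithms, testing whether a ranking exists is as hard as estimating the whole matrix. Testing SST is much easier, and the bounds do not involve $C_n$.

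**Remark 7.** Lee and Chen allow unequal comparison rates. Our lower bounds hold for that larger family of designs. Our tests of SST use equal rates, and some randomization is indispensable on a forest.

## 4 Computation

### 4.1 Reformulating the null hypothesis

Let $s_i=n^{-1}\sum_jA_{ij}\in[-1,1]$ be the score of player $i$. We group the players by score, using a smooth partition of unity.

Let $K$ be a multiple of 4, and put $z_a=\pi-(2a-1)\pi/K$ for $a\in[K]$. The function $\Psi(\theta)=\{\sin(K\theta/8)/\sin(\theta/2)\}^8$ is a nonnegative trigonometric polynomial of degree $K-4$, with mean $\bar\Psi\gtrsim K^7$. Define
$$\varphi_a(s)=\frac{\Psi(s-z_a)}{K\bar\Psi}=\sum_{|k|<K}c_{ak}e^{\mathrm iks}.$$
The nodes are equally spaced, $|c_{ak}|\le1/K$, and $\Psi(\theta)\le\min(K,\pi/|\theta|)^8$ on $[-\pi,\pi]$. Hence, for $|s|\le1$,
$$\sum_a\varphi_a(s)=1,\qquad\sum_k|c_{ak}|\le2,\qquad\varphi_a(s)\lesssim(1+K|s-z_a|)^{-8}.\tag{3}$$

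For $r=0,1,2$, and with $0^0=1$, define the block moments
$$B^r_{ab}=n^{-2}\sum_{i,j}\varphi_a(s_i)\varphi_b(s_j)A_{ij}^r.$$
Let $\mathcal S_K$ be the polytope of skew-symmetric $S\in[-1,1]^{K\times K}$ with $S_{ab}$ nonincreasing in $a$. Put $G(S)=\sum_{a,b}\{2B^1_{ab}S_{ab}-B^0_{ab}S_{ab}^2\}$ and
$$D_1=\sum_{a,b}\big\{B^0_{ab}B^2_{ab}-(B^1_{ab})^2\big\}_+^{1/2}+\min_{S\in\mathcal S_K}\sum_{a,b}|B^1_{ab}-B^0_{ab}S_{ab}|,\qquad D_2=|A|_2^2-\max_{S\in\mathcal S_K}G(S).$$

**Proposition 8.** Every $A\in\mathcal A$ satisfies $\Delta(A,\mathrm{SST})\le D_1$ and $\Delta(A,\mathrm{SST})^2\le D_2$. If $A\in\mathrm{SST}$, then $D_1+D_2\lesssim1/K$.

The search over rankings has thus been replaced by a linear or a convex quadratic program.

### 4.2 Estimating the block moments

Let $X^t_{ij}$ be $1$ or $-1$ according as $i$ wins or loses the $t$-th game against $j$, and $0$ if $t>n_{ij}$. Put $Y^0_{ij}=|X^1_{ij}|$, $Y^1_{ij}=X^1_{ij}$ and $Y^2_{ij}=X^1_{ij}X^2_{ij}$. For $|k|,|l|<K$, consider the polynomial
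$$H^{kl}_{ij}(w)=\prod_{u\ne i,j}\Big\{1+\frac{\mathrm iw}d(kX^1_{iu}+lX^1_{ju})\Big\}.$$
If $d>\log n$, set $Z^{kl}_{ij}=H^{kl}_{ij}(1)$. Otherwise let $Z^{kl}_{ij}$ be the sum of the coefficients of degree at most $16K$. This is a noisy but almost unbiased estimator of $e^{\mathrm i(ks_i+ls_j)}$. Define
$$\hat B^r_{ab}=\mathrm{Re}\sum_{k,l}c_{ak}c_{bl}\,\frac1{nd}\sum_{i\ne j}Y^r_{ij}Z^{kl}_{ij},$$
clipped to $[0,1]$ for $r=0,2$ and to $[-1,1]$ for $r=1$.

**Proposition 9.** Let $c_0=1/2000$, $\gamma_n\le c_0$, $d\le n^{1/10}$ and $K=4\lfloor c_0/\gamma_n\rfloor$. Then $E|\hat B^r_{ab}-B^r_{ab}|\lesssim K^{-6}$, uniformly in $A$, $a$ and $b$. This holds for $r=0,1$ in every design, and for $r=2$ in the $T$-leg design with $T\ge2$.

### 4.3 Testing procedures

**Algorithm 1 (SST).**

1. Compute the $\hat B^r_{ab}$, with $K$ as in Proposition 9.
2. In the $T$-leg design, substitute them into $D_1$ and reject if $\hat D_1>\varepsilon/2$.
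3. In other designs, substitute them into $D_2$, replace $|A|_2^2$ by $\hat V=2(n^2p_2)^{-1}\sum_{i<j}X^1_{ij}X^2_{ij}$, and reject if $\hat D_2>\varepsilon^2/2$.

The test of WST uses two published algorithms. First, the norm $\|B\|_{\infty\to1}=\max_{x,y\in[-1,1]^n}x^\top By$ has a semidefinite relaxation $\|B\|_{\rm sdp}$, which is a norm lying between $\|B\|_{\infty\to1}$ and $2\|B\|_{\infty\to1}$ (Alon and Naor, 2006). Second, for fixed $\eta>0$ and any $B\in\mathcal A$, a ranking that maximizes $\langle B,\sigma\rangle$ to within $\eta$ can be found in polynomial time. This is the feedback arc set scheme of Kenyon-Mathieu and Schudy (2007), applied to the weights $(1+B_{ij})/2$.

**Algorithm 2 (WST).**

1. Draw independent fair coins $\omega_{ij}=\omega_{ji}\in\{0,1\}$, and set $W_{ij}=2\omega_{ij}X^1_{ij}/p_1$.
2. Find $\tilde A\in\mathcal A$ minimizing $\|W-\tilde A\|_{\rm sdp}$, and then $\hat\sigma$ maximizing $\langle\tilde A,\sigma\rangle$ to within $\eta$.
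3. Write $Q_k(x)=\sum_{l=0}^kq_lx^l$, and reject if
$$\hat Q=\frac4{n^2}\sum_{i<j}(1-\omega_{ij})\sum_{l=0}^kq_l\,\hat\sigma_{ij}^l\,\frac{X^1_{ij}\cdots X^l_{ij}}{p_l}>\frac{1+\varepsilon/\rho_k}2.$$

## 5 Discussions

A small randomized experiment with two-leg matches can refute SST, and with it every model based on a single strength parameter. Such a rejection does not show that no ranking exists. Detecting the absence of a ranking at all small distances requires many games between the same players, or a structural assumption such as a nuclear norm bound.

Some questions remain open. Theorem 6 has logarithmic gaps. For $d>n^{1/10}$ in the $T$-leg design, and $d\gg\log n$ in the binomial design, we determine the SST radius only up to a logarithmic factor, and by an inefficient test. Our results are asymptotic, and we have neither optimized $c_0$ nor studied the tests numerically. Schedules that depend on the players' strengths would need new ideas.

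## Appendix A. Additional Theoretical Results

**Proposition 10.** If $d\ge\log n$ and $m_2\gtrsim d^2$, then $\varepsilon_n(\mathrm{SST})\lesssim\sqrt{\log n/d}$.

Both designs satisfy $m_2\gtrsim d^2$ when $T\ge2$. By Theorem 2(a), the bound is sharp up to a factor $\log n$.

## Appendix B. Proof of Theoretical Results

We write w.h.p. for "with probability tending to one". All lower bounds use the following standard fact. Suppose that one prior is supported on $\mathcal P$, and that under another $\Delta(A,\mathcal P)\ge\varepsilon$ w.h.p. Then $R_n(\mathcal P,\varepsilon)\ge1-\mathrm{TV}-o(1)$, where TV is the total variation distance between the two laws of the data.

### B.1 Proof of Proposition 8

We need a discrete form of the planar Sobolev inequality.

**Lemma 11.** For a real matrix $f$, let $\mathrm{sd}(f)$ be the standard deviation of a uniformly chosen entry. Let $\alpha$ and $\beta$ be the average range of a column and of a row. Then $\mathrm{sd}(f)\le(\alpha+\beta)/2$.

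*Proof.* First let $f$ take values in $\{0,1\}$. Then $\alpha$ and $\beta$ are the fractions of nonconstant columns and rows. If either equals 1, use $\mathrm{sd}(f)\le1/2$. Otherwise there are a constant row and a constant column, so all constant rows and columns share one value. The other value occupies a fraction at most $\alpha\beta$ of the entries, and $\mathrm{sd}(f)\le\sqrt{\alpha\beta}\le(\alpha+\beta)/2$.

In general, $f=\min f+\int_{\min f}^\infty1\{f>t\}\,dt$. The ranges of the layers integrate to the ranges of $f$, and Minkowski's inequality finishes the proof. ∎

Let $x,y$ be independent uniform players. Give them independent labels with $P(L=a\mid x)=\varphi_a(s_x)$ and $P(L'=b\mid y)=\varphi_b(s_y)$. Then $B^r_{ab}=E[A_{xy}^r;\,L=a,L'=b]$.

*Step 1: arbitrary $A$.* Give every player an independent label $L_i$ in the same way. For $S\in\mathcal S_K$, the matrix $S^L=(S_{L_iL_j})$ is SST and agrees with $A$ on the diagonal. Hence $E|A-S^L|_1\le E|A_{xy}-S_{LL'}|$, and
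$$E|A-S^L|_2^2\le E(A_{xy}-S_{LL'})^2=|A|_2^2-G(S).\tag{4}$$
This proves $\Delta^2\le D_2$.

Given $(L,L')=(a,b)$, the mean of $|A_{xy}-S_{ab}|$ is at most the standard deviation of $A_{xy}$ plus the distance from its mean to $S_{ab}$. Multiplying by $B^0_{ab}$ and summing proves $\Delta\le D_1$.

*Step 2: a monotone approximation.* From now on let $A$ be SST, with ranking $1\succ\dots\succ n$. Split $(0,1)$ into consecutive intervals $E_1,\dots,E_K$ of lengths $P(L=a)$. Given $(x,L)$, draw $w$ uniformly from $E_L$ and put $x'=\lceil nw\rceil$. Then $x'$ is a uniform player.

Both $z_L$ and $s_{x'}$ are nonincreasing functions of $w$. The monotone coupling of two laws minimizes the mean absolute difference, so $E|z_L-s_{x'}|\le E|z_L-s_x|$. The right side is $O(1/K)$ by (3). Therefore $E|s_x-s_{x'}|\lesssim1/K$.

Construct $y'$ independently from $(y,L')$. Any two rows of $A$ are ordered entrywise, and so are any two columns. Thus
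$$E|A_{xy}-A_{x'y'}|\le E|A_{xy}-A_{x'y}|+E|A_{x'y}-A_{x'y'}|=2E|s_x-s_{x'}|\lesssim1/K.\tag{5}$$
Let $S_{ab}=E[A_{x'y'}\mid L=a,L'=b]$, where a label of probability zero copies a neighbouring label. Then $S\in\mathcal S_K$, and the second term of $D_1$ is at most the left side of (5). By Jensen's inequality,
$$D_2\le E(A_{xy}-A_{x'y'})^2\le2E|A_{xy}-A_{x'y'}|\lesssim1/K.$$

*Step 3: the first term of $D_1$.* We have
$$B^0_{ab}B^2_{ab}-(B^1_{ab})^2=\frac1{2n^4}\sum_{i,i',j,j'}\varphi_a(s_i)\varphi_a(s_{i'})\varphi_b(s_j)\varphi_b(s_{j'})(A_{ij}-A_{i'j'})^2.$$
For $m=1,2,4,\dots$, let $I_a^m=\{i:|s_i-z_a|\le m/K\}$. If $m$ is the smallest value with $i,i'\in I_a^m$ and $j,j'\in I_b^m$, the product of the four weights is $O(m^{-8})$ by (3). The square root is subadditive, so the first term of $D_1$ is at most a constant times
$$\sum_mm^{-4}\sum_{a,b}\frac{|I_a^m||I_b^m|}{n^2}\,\mathrm{sd}\big(A|_{I_a^m\times I_b^m}\big).\tag{6}$$

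Apply Lemma 11 to each nonempty block. If $i^+$ and $i^-$ are the best and worst players of $I_a^m$, column $j$ has range $A_{i^+j}-A_{i^-j}\ge0$. Over all $j\in[n]$, these ranges sum to $n(s_{i^+}-s_{i^-})\le2mn/K$. Each player lies in $O(m)$ of the sets $I_b^m$. The column ranges therefore contribute at most
$$\sum_a\frac{|I_a^m|}n\cdot O(m)\cdot\frac{2m}K\lesssim\frac{m^3}K$$
to the inner sum. The same holds for the row ranges. Hence (6) is $O(K^{-1}\sum_mm^{-1})=O(1/K)$, the sum being over powers of two. ∎

### B.2 Proof of Proposition 9

Fix $k,l,r$ and omit them from the notation. By (3), it suffices to show that $(nd)^{-1}\sum_{i\ne j}Y_{ij}Z_{ij}$ estimates $n^{-2}\sum_{i,j}A_{ij}^re^{\mathrm i(ks_i+ls_j)}$ with mean absolute error $O(K^{-6})$.

*Bias.* The variable $Y_{ij}$ has mean $p_1A_{ij}^r$ and is independent of $Z_{ij}$. Also $EH_{ij}(w)=\prod_{u\ne i,j}(1+\mathrm iwy_u)$, where $y_u=(kA_{iu}+lA_{ju})/n$ and $|y_u|\le2K/n$. At $w=1$ this product is $e^{\mathrm i(ks_i+ls_j)}+O(K^2/n)$. Its coefficient of degree $m\ge16K$ has modulus at most $(2K)^m/m!\le e^{-m}$. The bias, including the omitted diagonal, is thus $O(K^2/n+e^{-16K})$.

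*Second moments.* We claim that $E|Z_{ij}|^2\le\Gamma$ for some $\Gamma\lesssim n^{1/10}$, even given the data of any four pairs. The products below run over the at most $2n$ pairs $e$ that occur in $H_{ij}$.

If $d>\log n$, then $K\le d$ and $|Z_{ij}|^2\le\prod_e(1+2K^2|X_e^1|/d^2)$. The mean of this product is at most $e^{4K^2/d}\le n^{64c_0^2}$.

If $d\le\log n$, weight the coefficient of degree $m$ by $\{d/(d+K)\}^m$. This gives
$$|Z_{ij}|\le(1+K/d)^{16K}\prod_e\Big(1+\frac{K|X^1_e|}{d+K}\Big).$$
The right side has second moment at most $(1+K/d)^{32K}e^{6K}\le n^{152c_0}$. In both cases every factor of the product is at most 3, so conditioning on four pairs costs only a constant. The claim follows.

*Variance.* Put $U_{ij}=Y_{ij}Z_{ij}$, which vanishes unless $i$ and $j$ meet. By the Cauchy–Schwarz inequality, $|\mathrm{Cov}(U_{ij},U_{i'j'})|$ is $O(p_1\Gamma)$ if the two pairs coincide, and $O(p_1^2\Gamma)$ if they share one player.

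If the pairs are disjoint, the two variables are independent given the data of the four cross pairs. Each conditional mean has modulus at most $p_1\sqrt\Gamma$. It takes a fixed value unless a cross pair meets, which has probability at most $4p_1$. The covariance is then $O(p_1^3\Gamma)$.

Summing these bounds, the estimator has variance $O\{\Gamma(d^{-1}+1+d)/n\}$. This is $O(n^{-4/5})$, because $\gamma_n\le c_0$ implies $d\ge n^{-c_0}$. Finally, $K\lesssim n^{1/20}\sqrt{\log n}$ gives $n^{-2/5}+K^2/n+e^{-16K}\lesssim K^{-6}$. ∎

### B.3 Proof of Theorem 2

(b) If $\gamma_n>c_0$, the alternative is empty for $\kappa_2\ge1/c_0$. Otherwise $K\asymp1/\gamma_n$. Proposition 9 and the inequality $|\sqrt{x_+}-\sqrt{y_+}|\le\sqrt{|x-y|}$ give $E|\hat D_1-D_1|\lesssim K^2K^{-3}=1/K$. Now apply Proposition 8 and Markov's inequality.

(a) A player has at least $D$ opponents with probability at most $(ed/D)^D$. So, for a large constant $C$, w.h.p. nobody plays more than $g_0$ games, where $g_0=\lceil C/\gamma_n\rceil$ if $d\le\log n$ and $g_0=\lceil Cd\rceil$ otherwise. In the first case we use that $D\ge C/(T\gamma_n)$ implies $D/(ed)\ge(2+d^{-1}\log n)^{1/2}$. Condition on such a schedule.

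*The priors.* Choose $q\in\mathbb N$ and $h>0$ with $(q+1)h\le1/8$, and let $t_j=(2j-q)h$ for $0\le j\le q$. Split the players into nearly equal sets $U,V_1,V_2$. A player of $U$ with type $(j,\zeta)$, where $\zeta=\pm1$, has margins
$$\tfrac14+t_j+\zeta h\ \text{ against }V_1,\qquad\tfrac12+t_j-\zeta h\ \text{ against }V_2.$$
Margins within $U$ and within $V_1\cup V_2$ are zero.

Types are i.i.d., and $\zeta$ is uniform. Given $\zeta$, the index $j$ has probabilities $2^{1-q}\binom qj$ on one parity class. Under the null, this class is the even one for $\zeta=1$ and the odd one for $\zeta=-1$. Under the alternative, it is always the even one.

Under the null, both margins are nondecreasing in $j$, and the first never exceeds the second. So $A$ is SST, with $U\succ V_1\succ V_2$.

Under the alternative, all but $O_P(\sqrt{nq})$ players of $U$ can be matched into pairs with the same $j$ and opposite $\zeta$. Two matched rows differ by $2h$ on $V_1$ and by $-2h$ on $V_2$, whereas two rows of an SST matrix are ordered. They therefore contribute at least $2h\lfloor n/3\rfloor$ to $\sum|A_{ij}-S_{ij}|$ for every SST matrix $S$. Thus $\Delta(A,\mathrm{SST})\gtrsim h$ w.h.p., provided that $q=o(n)$.

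*Indistinguishability.* The results of different players of $U$ are independent. For one such player, let $P_t$ be the law of the $g\le g_0$ results against $V_1\cup V_2$ when $\zeta=-1$ and $t_j$ is replaced by $t$. The two mixtures differ by
$$2^{-q}\sum_j(-1)^j\binom qjP_{t_j}.$$
This finite difference has $\ell_1$ norm at most $h^q\sup_{|t|\le qh}\|\partial_t^qP_t\|_1$.

Now $\partial_t^qP_t/P_t$ is $q!$ times the $q$-th elementary symmetric polynomial in the $g$ likelihood scores. These are independent and centred, with variance at most 2. Hence
$$\|\partial_t^qP_t\|_1\le q!\Big\{2^q\binom gq\Big\}^{1/2}\le(2g_0q)^{q/2},$$
and the derivative vanishes if $q>g_0$.

If $d\le\log n$, take $q=g_0+1$ and $h=1/\{8(q+1)\}$. The two laws then coincide. Otherwise take $q=\lceil2\log n\rceil$ and $h=1/(16\sqrt{g_0q})$, so that their distance is at most $ne^{-q}\to0$. In both cases $h\asymp\gamma_n$. ∎

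### B.4 Proof of Theorem 3

Here $N\sim nd/2$ and $m_2\sim(1-1/T)d^2/4$. Moreover, $1/K\asymp\gamma_n\lesssim1/d$, and $\gamma_n=o(1/d)$ if $d=o(\log n)$.

*Upper bounds.* The statistic $\hat V$ is unbiased for $|A|_2^2$. Since $p_2\to0$, its variance is $(1+o(1))/m_2$, uniformly in $A$. By Proposition 9,
$$\hat D_2=D_2+(\hat V-|A|_2^2)+O_P(K^{-4}).$$
Proposition 8 and Chebyshev's inequality give the upper bound in (a).

In (b), $\varepsilon^2\sqrt{m_2}\to\tau$. We have $D_2=o(\varepsilon^2)$ under the null and $D_2\ge\varepsilon^2$ under the alternative. By the Berry–Esseen theorem, $\sqrt{m_2}(\hat V-|A|_2^2)$ is asymptotically standard normal, uniformly in $A$. Each error probability is thus at most $\Phi(-\tau/2)+o(1)$.

*Lower bound in (b).* Compare $A=0$ with $A=\varepsilon'\xi$, where $\varepsilon'=\varepsilon+n^{-1/3}\sim\varepsilon$ and $\xi\in\mathcal A$ has independent uniform signs above the diagonal.

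An SST matrix $S$ is the average over $t\in(0,1)$ of the matrices $\mathrm{sign}(S)1\{|S|>t\}$. Each of these is specified by a ranking and a staircase, so there are at most $n!\,4^n$ of them. Hoeffding's inequality gives $\sup_{S\in\mathrm{SST}}\langle S,\xi\rangle\lesssim\sqrt{\log n/n}$ w.h.p. On this event, $|A-S|_1\ge\langle A-S,\xi\rangle\ge\varepsilon$ for every SST matrix $S$.

W.h.p. no pair plays three times, and $(1+o(1))m_2$ pairs play twice. Under both priors the first games are independent fair coins. Each second game repeats the first independently, with probability $1/2$ under the null and $(1+\varepsilon'^2)/2$ under the alternative. By the central limit theorem for the number of repeats, $\mathrm{TV}\to2\Phi(\tau/2)-1$.

*Lower bound in (a).* This argument holds for all $d\ge1$. Let $U,V$ be disjoint sets of size $\lfloor n/2\rfloor$. Put $A_{ij}=-A_{ji}=\alpha u_iv_j$ on $U\times V$, with independent uniform signs $u_i,v_j$ and $\alpha^2=c/d$. All other margins are zero.

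With $(u',v')$ an independent copy, the divergence from $A=0$ satisfies
$$1+\chi^2=E\prod_{i\in U,j\in V}(1+pA_{ij}A'_{ij})^T\le Ee^{Tp\alpha^2(u^\top u')(v^\top v')}\le\{1-(Tp\alpha^2n/2)^2\}^{-1/2}.$$
This is close to 1 for small $c$.

Group the players of $U$ into pairs, and likewise those of $V$. Two pairs with $u_i\ne u_{i'}$ and $v_j\ne v_{j'}$ span a directed four-cycle of margins $\alpha$. W.h.p. this yields $\asymp n^2$ edge-disjoint cycles, and every ranking reverses an edge in each. So $\Delta(A,\mathrm{SST})\ge\Delta(A,\mathrm{WST})\gtrsim\alpha$. ∎

### B.5 Proof of Theorem 4

**Lemma 12.** Let $t>0$ and $x_j=\sin^2\{j\pi/(2k)\}$ for $0\le j\le k$. There are probability measures $\mu$ on $[0,1]$ and $\nu$ on $\{-t\}\cup[x_1,1]$ with the same first $k$ moments, such that $\nu\{-t\}=1/Q_k(-t)\in(0,1)$.

*Proof.* Lagrange interpolation gives $f(-t)=\sum_j\ell_jf(x_j)$ for all polynomials $f$ of degree at most $k$, where $\ell_j$ has sign $(-1)^j$. Since $Q_k(x_j)=1\{j\text{ even}\}$, we have $Q_k(-t)=\sum_{j\text{ even}}\ell_j$. Divide the measures $\sum_{j\text{ even}}\ell_j\delta_{x_j}$ and $\delta_{-t}+\sum_{j\text{ odd}}|\ell_j|\delta_{x_j}$ by $Q_k(-t)$. ∎

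Suppose that the margins on a set $E$ of pairs are i.i.d. with law $\nu$ on $[-1,1]$. Hoeffding's inequality and a union bound over the $n!$ rankings give
$$\Delta(A,\mathrm{WST})\ge\frac{2|E|}{n^2}\min\Big\{\int x_-\,d\nu,\int x_+\,d\nu\Big\}-o_P(1).\tag{7}$$

(a) Let $t$ attain the maximum in (2). Draw the $A_{ij}$, $i<j$, independently from $\mu$ or from $\nu$. The first prior is supported on WST. Since $\int x\,d\nu=\int x\,d\mu\ge0$, the minimum in (7) is $\int x_-\,d\nu=\rho_k$.

The likelihood of at most $k$ games is a polynomial of degree at most $k$ in the margin. The two laws therefore coincide given any schedule with $\max n_{ij}\le k$. Hence $\mathrm{TV}\le m_{k+1}$.

(b) We have $EW=A$. Bernstein's inequality and a union bound over the $4^n$ pairs of sign vectors give $\|W-A\|_{\infty\to1}\lesssim n^2/\sqrt d$ w.h.p. By the definition of $\tilde A$, the same bound holds for $\tilde A-A$.

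Cut any ranking $\sigma$ into $J=\lceil d^{1/4}\rceil$ consecutive groups of nearly equal size. Outside the diagonal blocks, $\sigma$ is a sum of $J$ matrices $xy^\top$ with $x,y\in[-1,1]^n$. Thus
$$|\langle\tilde A-A,\sigma\rangle|\lesssim J/\sqrt d+1/J\lesssim d^{-1/4}.$$
Under the null, $\max_\sigma\langle A,\sigma\rangle=|A|_1$. Consequently,
$$n^{-2}\sum_{i,j}(\hat\sigma_{ij}A_{ij})_-=\tfrac12\{|A|_1-\langle A,\hat\sigma\rangle\}\lesssim\eta+d^{-1/4}.\tag{8}$$

Condition on $\omega$ and $\hat\sigma$. The pairs used in $\hat Q$ played no part in $\hat\sigma$. So $\hat Q$ has variance $O(1/m_k)$ and mean $4n^{-2}\sum_{i<j}(1-\omega_{ij})Q_k(\hat\sigma_{ij}A_{ij})$. By Hoeffding's inequality for $\omega$ and a union bound over rankings, this mean equals
$$n^{-2}\sum_{i\ne j}Q_k(\hat\sigma_{ij}A_{ij})+o_P(1).$$

On $[-1,1]$ we have $x_-/\rho_k\le Q_k(x)\le1+Cx_-$, with $C$ depending on $k$. The mean is therefore at least $\varepsilon/\rho_k-o_P(1)$ under the alternative. Under the null it is at most $1+O(\eta+d^{-1/4})+o_P(1)$, by (8). Take $\eta$ small and $\kappa_3$ large, and apply Chebyshev's inequality. ∎

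### B.6 Proof of Theorem 5

(a) When computing $\hat B^0$ and $\hat B^1$, discard pairs at random so that $d$ becomes $\min(d,1)$. Since $d\ge n^{-o(1)}$, we have $K\to\infty$ and $K\lesssim\log n$. As $m_2\to\infty$, also $\hat D_2=D_2+o_P(1)$.

Let $\hat S$ maximize the estimate of $G$. Label the players in any way whose label proportions are closest in $\ell_1$ to $(\sum_b\hat B^0_{ab})_a$, and let $\hat A$ be the resulting $n\times n$ expansion of $\hat S$. Reject if $\hat D_2>\varepsilon^2/32$ or $\Delta(\hat A,\mathcal P)>\varepsilon/2$.

The random labels in (4) have proportions within $\sqrt{K/n}$ of $(\sum_bB^0_{ab})_a$ in mean $\ell_1$ distance. By (4) and Markov's inequality, some labelling $L$ has proportions within $4\sqrt{K/n}$ of this vector and satisfies $|A-\hat S^L|_2^2\le2D_2+o_P(1)$. The matrix $\hat S^L$ differs from a relabelling of $\hat A$ in $o_P(n)$ rows and columns. By invariance,
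$$|\Delta(A,\mathcal P)-\Delta(\hat A,\mathcal P)|\le\sqrt{2D_2}+o_P(1),$$
uniformly in $A$.

Under the null, $D_2\to0$ and the test accepts w.h.p. Under the alternative, $\hat D_2\le\varepsilon^2/32$ implies $\Delta(\hat A,\mathcal P)\ge3\varepsilon/4-o_P(1)$, so it rejects w.h.p.

For necessity, Theorem 2(a) rules out $d\le n^{-\gamma}$ along a subsequence, for any $\gamma>0$. If $m_2$ is bounded along a subsequence, then with probability bounded away from zero no pair plays twice. On that event, $A=0$ and uniform random margins $\pm1$ give the same law. By (7), the latter are at distance $1/2-o_P(1)$ or more from SST.

(b) By symmetry and monotonicity, there is $a\in(0,1]$ with $b=F(a,0)<a$. Apply Lemma 12 with $k=T$ and $t=(1+b)/(a-b)$. Push both measures forward by $x\mapsto b+(a-b)x$. The first now lives on $[b,a]$. The second has positive mass at $-1$ and positive mass on $(0,1]$.

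Split the players into halves $U,V$. Draw the margins on $U\times V$ independently from one of the two measures, and set the margins within each half to zero. The first $T$ moments agree, so the two laws of the data are identical.

Under the first prior, rank $U$ above $V$. A triple that meets both halves has outer margin at least $b$, and consecutive margins $0$ and at most $a$. So $A\in\mathcal P_F$. Under the second prior, (7) bounds $\Delta(A,\mathcal P_F)\ge\Delta(A,\mathrm{WST})$ away from zero. ∎

### B.7 Proof of Proposition 10

Let $\delta^2=\log n/d$. Bounded coordinatewise monotone functions on the unit square have $L_2$ metric entropy $O\{\delta^{-2}\log^2(e/\delta)\}$ (Gao and Wellner, 2007, Theorem 1.1). Allowing for $n!$ rankings, SST has a $\delta$-net $\mathcal N\subset\mathrm{SST}$ in $|\cdot|_2$ with $\log|\mathcal N|\lesssim n\log n$.

With $\omega$ as in Algorithm 2, let $\hat S\in\mathcal N$ minimize $\sum_{i<j}\omega_{ij}|X^1_{ij}|(X^1_{ij}-S_{ij})^2$. The excess of this loss over its value at $A$ has mean $nd|A-S|_2^2/4$. Its summands are independent and bounded, with second moments at most 16 times their means. Bernstein's inequality and a union bound give $|A-\hat S|_2^2\lesssim\delta^2$ w.h.p. under the null.

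Given $\omega$ and $\hat S$, the statistic
$$\frac4{n^2p_2}\sum_{i<j}(1-\omega_{ij})1\{n_{ij}\ge2\}(X^1_{ij}-\hat S_{ij})(X^2_{ij}-\hat S_{ij})$$
has standard deviation $O(1/d)$ and mean $4n^{-2}\sum_{i<j}(1-\omega_{ij})(A_{ij}-\hat S_{ij})^2$. This mean is at most $2|A-\hat S|_2^2$. By Chernoff's bound over $\mathcal N$, it is w.h.p. at least $\frac12|A-\hat S|_2^2-O(\log n/n)$. Since $|A-\hat S|_2\ge\Delta(A,\mathrm{SST})$, it suffices to reject above a large multiple of $\delta^2$. ∎

### B.8 Proof of Theorem 6

If $A$ has margins at most $\alpha\le1/2$ in absolute value, and its logit matrix has rank at most $2J$, then $\|M\|_*\le3\alpha n\sqrt{2J}$. The last prior of Section B.4 has $J=1$, so it lies in $\mathcal K$ for small $c$. Together with Proposition 10, this proves the bounds for SST.

Lee and Chen (2026, Section 3) prove that their constrained likelihood estimator satisfies $|\hat A-A|_2^2\lesssim C_n/\sqrt d$ with probability $1-O(1/n)$, for $A\in\mathcal K$ and $d\gtrsim\log n$. Rejecting for large $\Delta(\hat A,\mathcal P)$ gives the upper bound for WST and MST.

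For the lower bound, choose an even integer $J$ between $C_n\sqrt{d/\log n}$ and three times this number. Put $\alpha^2=C_n^2/(18TJ)$ and $k=\lceil10\log n\rceil$. Take $\mu,\nu$ from Lemma 12 with $t=x_1\asymp k^{-2}$. Then $\nu\{-t\}\to\cosh^{-2}(\pi/2)$.

Select a set $U$ of $\lfloor n/2\rfloor$ players, and $J$ disjoint groups of $g=\lfloor n/(2J)\rfloor$ other players. Player $i\in U$ has margin $\alpha\xi_{ib}$ against every member of group $b$, where the $\xi_{ib}$ are i.i.d. from $\mu$ or from $\nu$. All other margins are zero. Both priors lie in $\mathcal K$, and the first is supported on MST.

Under the second prior, pair up the players of $U$ and pair up the groups. Each resulting $2\times2$ array of $\xi$ has a checkerboard sign pattern with probability bounded away from zero, independently of the others. It then yields $g$ edge-disjoint directed four-cycles with margins at least $\alpha t$. Thus, w.h.p.,
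$$\Delta(A,\mathrm{MST})\ge\Delta(A,\mathrm{WST})\gtrsim\alpha t\asymp(C_n^2/d)^{1/4}(\log n)^{-7/4}.$$

Let $\Lambda_x$ be the likelihood ratio of $\xi_{ib}=x$ against $\xi_{ib}=0$ for the games between $i$ and group $b$. Then $E_0\Lambda_x\Lambda_{x'}=(1+p\alpha^2xx')^{Tg}$, and $Tgp\alpha^2\le\log n$. Since the first $k$ moments agree,
$$E_0\Big(\int\Lambda_x\,d(\mu-\nu)(x)\Big)^2\le4\sum_{l>k}\frac{(\log n)^l}{l!}\le4n^{-10}.$$
There are at most $n^2$ independent blocks $(i,b)$, so $\mathrm{TV}\le n^{-3}$. ∎
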